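# Bellman's Principle for Socially Fair Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning with several stakeholders and ask whether a policy that is fair at the start can stay fair as the episode unfolds. Fair objectives are known to violate Bellman's principle of optimality. We restate the principle with one vote per stakeholder: the stakeholders are divided among the possible next states, and each continuation must be fair for those assigned to it. Together with anonymity and the requirement that nobody is needlessly left with nothing, this axiom characterizes Nash social welfare. We do not assume Pareto optimality, independence of irrelevant alternatives, scale invariance or continuity.

We then let every stakeholder keep her vote after every history. At the cost of an $\eta$ fraction of each agent's value and an additive $\varepsilon$, any policy can be made fair after every history within a factor $O(\eta^{-1}\log(1/\varepsilon))$. This factor is independent of the horizon and of the numbers of states, actions and agents. We prove a matching lower bound, and show that Markov policies can lose a factor of nearly $\varepsilon^{-1/2}$. Finally, we extend the guarantee to unknown transitions and to stakeholders with different beliefs.

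## 1 Introduction

Reinforcement learning increasingly makes decisions for people whose interests conflict. A common approach is to choose a measure of fairness and maximize it over policies. Mandal and Gan [MG22] proposed choosing the measure axiomatically, and gave four axioms that lead to Nash social welfare. Their axioms compare whole policies at the start of an episode and say nothing about what happens after the first transition.

Consider a vaccine shipment that can go to one of two districts. A storm will hit one of the two roads, each with probability $1/2$, before the shipment leaves. The receiving district gains $1$ if its road is clear and $1/10$ otherwise. Nash welfare and minimum welfare agree on the plan: use the clear road, which gives each district $1/2$ in expectation. Once the storm has hit, both measures reject this plan. If the planner re-optimizes, each district's expected value falls to $11/40$ under Nash welfare and to $1/11$ under minimum welfare.

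So the continuation of a fair policy need not be fair, and Bellman's principle fails. This is a recognized obstacle in fair reinforcement learning [SWZ20, MG22], and it raises two questions. Is there a form of the principle that a fair objective can satisfy, and which objectives satisfy it? And if every stakeholder may object at any moment, how much fairness can be guaranteed throughout an episode?

### 1.1 Contributions

- **A dynamic characterization of Nash welfare.** We introduce Bellman consistency, which allows votes to move between contingencies but not to be created. The Nash rule is the only anonymous, non-excluding rule that satisfies it (Theorem 1). The axioms of [MG22] assume that only ratios of values matter. Here this is a conclusion, as is Pareto optimality.
- **The price of fairness after every history.** With additive slack $\varepsilon$ and horizon $H$, the best factor that can be guaranteed for Nash or minimum welfare is $\Theta(\min\{H,\log(1/\varepsilon)\})$. We also determine its trade-off with the value lost at the start (Theorems 2 and 3). Memory is necessary (Proposition 4).
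- **Learning.** With unknown transitions, the guarantee holds in all but a number of episodes that is polylogarithmic in $T$ (Theorem 5). Minimizing fair regret can cost every agent a factor $n/2$ in prior expectation (Proposition 6). Our algorithm limits this conflict, even when the agents hold different priors (Corollary 7).

### 1.2 Related Work

**Axioms for Nash Welfare.** Nash [Nas50] and Kaneko and Nakamura [KN79], whom [MG22] follow, rely on independence of irrelevant alternatives and on invariance to each agent's scale. Roth [Rot77] replaces Pareto optimality by strict individual rationality, which is essentially our non-exclusion axiom. Lensberg [Len88] and Dagan, Volij and Winter [DVW02] replace independence but keep scale invariance. Moulin [Mou83] and de Clippel [dC07] avoid scale invariance by assuming that each agent gets at least $1/n$ of her best value. We assume no numerical share. To our knowledge, a characterization by conservation of votes over time is new.

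**Dynamic Consistency.** The tension between fairness and consistency under uncertainty goes back to Harsanyi [Har55], Diamond [Dia67] and Myerson [Mye81]. Siddique, Weng and Zimmer [SWZ20] discuss it for generalized Gini welfare in MDPs. Bellman's principle can be recovered by updating constraints [CMA11] or by using set-valued value functions [FKNR26]. Critch [Cri17] shows that Pareto optimal policies shift weight between agents whose beliefs differ. These results do not single out a fairness measure.

**Proportional Fairness and the Core.** In budgeting problems, the Nash solution lies in the core and decomposes into individual spending plans [FGM16, BBG+22]. Our division of votes is this decomposition, so the new part of Theorem 1 is uniqueness. Immunity to objections at every date is the idea behind the strong sequential core, which can be empty [PHP02]. Theorem 2 is an approximate existence result of this kind. Its logarithmic potential is related to that of Banerjee et al. [BGH+23] for online public goods. We run it backward in time through random transitions, and must also account for corrections that are themselves corrected later.

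| Rule | Anonymity | Non-exclusion | Bellman consistency |
|---|:-:|:-:|:-:|
| Nash welfare, $\sum_i b_i\ln v_i$ | **Y** | **Y** | **Y** |
| Minimum welfare, refined to leximin | **Y** | **Y** | **N** |
| $\sum_i b_i\ln(1+v_i)$ | **Y** | **N** | **Y** |
| $-\sum_i b_i^2/v_i$ | **N** | **Y** | **Y** |

*Table 1: No axiom can be dropped from Theorem 1. Here $v_i$ is the value of agent $i$ and $b_i$ is her mass.*

## 2 Preliminaries

A *problem* $\mathcal M$ is a finite MDP without cycles. It has an initial state $s_1$, terminal states, and reward functions $r_1,\dots,r_n\ge0$. An MDP with horizon $H$ takes this form once states are tagged with the time step. We identify problems that differ only in the names of states. We write $\mathcal M_s$ for the part of $\mathcal M$ reachable from $s$, started at $s$.

Policies may be randomized and history dependent. Let $V^\pi\in\mathbb R^n_+$ be the vector of expected total rewards of $\pi$, and let $U(\mathcal M)$ be the set of all such vectors. By the usual linear program over occupancy measures, $U(\mathcal M)$ is a polytope and Markov policies attain all of it. We abbreviate $U(\mathcal M_s)$ to $U(s)$.

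**Rules.** Agent $i$ stands for a mass $b_i\ge0$ of stakeholders who share the reward function $r_i$. A *rule* takes any $(\mathcal M,b)$, with any number of agents, and prescribes jointly achievable values $f_i(\mathcal M,b)$ for the agents of positive mass. A policy is *fair* for $(\mathcal M,b)$ if it delivers these values. If $b=0$, every policy is fair. A rule need not maximize any measure.

**Nash Social Welfare.** Let $I$ be the set of agents who have positive mass and get positive value from some policy. The *Nash rule* maximizes $\sum_{i\in I}b_i\ln v_i$ over $v\in U(\mathcal M)$. By strict concavity, the resulting values are unique. A vector $v\in U(\mathcal M)$ that is positive on $I$ is a maximizer if and only if

$$\sum_{i\in I}b_i\frac{u_i}{v_i}\le\sum_{i\in I}b_i\qquad\text{for all }u\in U(\mathcal M).\tag{1}$$

### 2.1 Axioms

**Axiom 1 (Anonymity).** *In a given MDP, the set of fair policies depends only on the total mass that holds each nonzero reward function.*

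Thus agents may be permuted, and agents with the same reward function may be pooled. Agents with zero mass or identically zero rewards may be deleted.

**Axiom 2 (Non-exclusion).** *If $b_i>0$ and some policy gives agent $i$ positive value, then $f_i(\mathcal M,b)>0$.*

Any positive amount is enough, however small.

A *branch* of $\pi$ is a pair $k=(a,s^k)$ of a first action and a next state that occurs with probability $p_k>0$.

**Axiom 3 (Bellman Consistency).** *If $s_1$ is not terminal and $\pi$ is fair for $(\mathcal M,b)$, then there are vectors $b^k\ge0$, one for each branch, such that:*

1. *the continuation of $\pi$ in branch $k$ is fair for $(\mathcal M_{s^k},b^k)$;*
2. *$\sum_k b_i^k\le b_i$ for every $i$, with equality if the expected first-step reward of $i$ is zero.*

Each stakeholder casts her vote once. She either spends it on an immediate reward or carries it into one contingency.

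The axiom lies between two extremes. If every branch had to be fair for the original $b$, no rule could satisfy non-exclusion: a fair lottery over one prize can be implemented by letting the first transition choose the winner, after which the loser gets nothing. If the $b^k$ were unrestricted, many rules would qualify, including the maximizer of $-\sum_i b_i/v_i$.

## 3 Axiomatic Analysis

**Theorem 1.** *A rule satisfies Axioms 1, 2 and 3 if and only if it is the Nash rule.*

For the Nash rule the division of votes is explicit. If $v$ is the value of $\pi$ and $v^k$ is its continuation value in branch $k$, then for $i\in I$,

$$b_i^k=b_i\,\frac{p_kv_i^k}{v_i}.\tag{2}$$

An agent's votes go where her value comes from. In the vaccine example, each district votes only in the branch where its own road is clear.

The proof is in Appendix A. Uniqueness has four parts.

1. Consistency at a choice between two subproblems yields independence of irrelevant alternatives. It then suffices to understand problems that award one prize by lottery.
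2. Consistency at a random transition, together with non-exclusion, lets us send any group of agents into a branch of its own. This forces efficiency and a product formula for the lottery.
3. We split one agent's votes between two branches and compare the result with pooling the two parts. This determines both factors of the formula.
4. Every feasible set lies inside a lottery problem that touches it at its Nash point.

The setting differs from that of [MG22]. They characterize a ranking of policies for a fixed population. We characterize the chosen policies for a variable, divisible population, and our anonymity axiom includes pooling.

## 4 Fairness After Every History

Under (2), an agent can have no votes left in the branch that actually occurs. We now ask what is possible if all $n$ agents keep equal standing at all times.

Normalize each agent's total reward on every trajectory to be at most $1$. A *measure* is a concave, nondecreasing function $W:\mathbb R_+^n\to\mathbb R_+$ with $W(tv)=tW(v)$ for $t\ge0$ and $W(\mathbf 1)=1$. Examples are minimum welfare $\mathrm{MW}(v)=\min_iv_i$, generalized Gini welfare, and Nash welfare in the form $\mathrm{NW}(v)=(\prod_iv_i)^{1/n}$.

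Consider a history that ends in state $s$, and let $Y$ be the vector of expected future rewards given that history. The policy is *$(\alpha,\varepsilon)$-fair* there if

$$W(u)\le\alpha\,W(Y+\varepsilon\mathbf 1)\qquad\text{for all }u\in U(s).\tag{3}$$

It is *$(\alpha,\varepsilon)$-proportionally fair* there if

$$\frac1n\sum_{i=1}^n\frac{u_i}{Y_i+\varepsilon}\le\alpha\qquad\text{for all }u\in U(s).\tag{4}$$

By the AM–GM inequality, (4) implies (3) for NW. It also gives an approximate core guarantee: no coalition $C$, if handed control with probability $|C|/n$, can secure more than $\alpha(Y_i+\varepsilon)$ for each of its members.

We say that a guarantee holds *persistently* if it holds at every history of positive probability. Our upper bounds hold whether or not the history reveals the policy's past coin flips, and so do our lower bounds.

A simple baseline re-optimizes at step $h$ with probability $1/h$. The plan for step $h$ is then adopted and kept to the end with probability $\frac1h\prod_{j=h+1}^H(1-\frac1j)=\frac1H$, which gives $\alpha=H$. Algorithm 1 removes the dependence on the horizon.

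> **Algorithm 1: Repair-$W$**
>
> **Input:** a Markov policy $\sigma$, called the *incumbent*, and parameters $\varepsilon,\eta$.
>
> Set $\xi=\varepsilon/2$ and $\beta=\frac2\eta\ln\frac3\xi$.
>
> **Backward pass** (for each new incumbent $\sigma$). Set $w(s)=0$ at terminal states. At the other states, with a fixed tie-breaking rule, compute
> $$c(s)=\mathbb E_{a\sim\sigma(s),\,s'}\big[\mathbf r(s,a)+w(s')\big],$$
> $$(m(s),u(s))\in\arg\max_{m\ge0,\ u\in U(s)}\ \ln W\big(c(s)+\xi\mathbf 1+mu\big)-\beta m,\tag{5}$$
> $$w(s)=c(s)+m(s)u(s).$$
>
> **Acting at state $s$.** With probability $m(s)$, replace the incumbent by a Markov policy whose value from $s$ is $u(s)$. Then take the action of the current incumbent.

Here $\mathbf r=(r_1,\dots,r_n)$. Problem (5) is a convex program in $m$ and an occupancy measure scaled by $m$. It buys a chance of switching plans only when this raises log welfare at rate at least $\beta$, given the chances already scheduled for later.

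**Theorem 2.** *Let $W$ be a measure, $\sigma$ a Markov policy, $\varepsilon\in(0,1]$ and $\eta\in(0,1/2]$. The policy $\pi$ of Algorithm 1 satisfies $V^\pi\ge(1-\eta)V^\sigma-\varepsilon\mathbf 1$. It is persistently $(\alpha,\varepsilon)$-fair with*

$$\alpha=\frac8\eta\ln\frac6\varepsilon .$$

*If $W=\mathrm{NW}$, it is persistently $(\alpha,\varepsilon)$-proportionally fair.*

The input $\sigma$ is arbitrary. It may be the optimal fair policy, or it may ignore fairness entirely.

*Proof sketch.* The full proof is in Appendix B.

1. Optimality in (5) shows that the nominal value $w(s)$ is fair within a factor $\beta$.
2. Each unit of switching probability multiplies $W(w+\xi\mathbf 1)$ by at least $e^\beta$, and this quantity stays in $[\xi,3]$. Concavity carries the argument through random transitions.
3. Hence the total switching probability is at most $\eta$ on all but an $O(\varepsilon)$ fraction of trajectories. The same holds for every later incumbent, so the nominal values are nearly delivered. ∎

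### 4.1 Lower Bounds

**Theorem 3.** *Let $K\ge1$ be an integer, $\varepsilon\le16^{-K}$ and $\eta\in[2^{-K},1]$. There is a deterministic problem with horizon $K+1$ and $2K$ agents, and a policy $\sigma$ optimal for both NW and MW, with the following property. If $V^\pi\ge(1-\eta)V^\sigma-\varepsilon\mathbf 1$ and $\pi$ is persistently $(\alpha,\varepsilon)$-fair for NW or for MW, then*

$$\alpha\ge\frac{K}{20\eta}.$$

Taking $K=\lfloor\frac14\log_2(1/\varepsilon)\rfloor$ shows that Theorem 2 is tight up to a constant whenever $\eta\ge2\varepsilon^{1/4}$. For $\eta=1$, the condition on $V^\pi$ is vacuous. Together with the baseline, this shows that the best worst-case factor is $\Theta(\min\{H,\log(1/\varepsilon)\})$ for $H\ge2$ and $\varepsilon\le1/16$.

Algorithm 1 remembers its incumbent. Some memory is unavoidable.

**Proposition 4.** *For $n\ge4$ and $\varepsilon\le1/(2n^2)$, there is a problem of horizon $3$ in which every Markov policy that is persistently $(\alpha,\varepsilon)$-fair for NW or MW has $\alpha\ge n/(12\log_2n)$.*

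At $\varepsilon=1/(2n^2)$, Theorem 2 achieves $O(\log n)$. Re-optimizing from the current state is therefore exponentially worse, as is any backward induction that outputs a Markov policy. Both lower bounds are proved in Appendix C.

## 5 Learning

We now take the model of [MG22], with $S$ states, $A$ actions, horizon $H$, $T$ episodes and an unknown transition function $P$. Rewards are known and scaled to $[0,1/H]$. We fix the initial state.

**Algorithm.** Before episode $t$, form the optimistic *extended MDP* [AJO08, MG22]. An action there consists of a real action and a statistically plausible next-state distribution. Let $\sigma_t$ maximize $W$ in this MDP. Run Algorithm 1 from $\sigma_t$, computing the backward passes in the extended MDP and playing the real part of each action. Call the resulting policy $\pi_t$.

**Theorem 5.** *Let $\varepsilon,\eta,\alpha$ be as in Theorem 2. Call episode $t$ good if, in the true MDP,*

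- *$W(V^{\pi_t}+2\varepsilon\mathbf 1)\ge(1-\eta)\max_\pi W(V^\pi)$, and*
- *$\pi_t$ is $(\alpha,2\varepsilon)$-fair at every history that occurs in the episode (proportionally fair if $W=\mathrm{NW}$).*

*The expected number of episodes that are not good is $\widetilde O\big(HSA(S+H)/\varepsilon^2\big)$, where $\widetilde O$ hides factors polylogarithmic in $SAHT$.*

### 5.1 Consistency Across Episodes

Learning the model is itself a resolution of uncertainty, like the storm in our example. A learner that minimizes the fair regret $\sum_t(\max_\pi W(V^\pi)-W(V^{\pi_t}))$ in effect re-optimizes once the model is known. The timing effect of [Mye81] then applies.

**Proposition 6.** *For each $n\ge2$, there is a prior over $n$ MDPs with rewards in $[0,1]$ such that the following holds. Any learner with $o(T)$ expected regret in each of them, for NW or for MW, gives every agent prior expected reward at most $(2/n^2+o(1))T$. Another learner gives every agent $(1/n-o(1))T$.*

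Because Theorem 2 has no dependence on the horizon, we can apply it to the whole learning process. The agents may even disagree about the model, as in [Cri17].

Let $\mu$ be a prior on finitely many MDPs with common known rewards in $[0,1]$. Suppose that agent $i$ has a prior $\mu_i$ with $\mu/\kappa\le\mu_i\le\kappa\mu$, and computes all expectations with her own beliefs.

**Corollary 7.** *For $\eta\in(0,1/2]$, any $T$-episode learner can be modified so that:*

1. *each agent's expected total reward is at least $1-\eta$ times its original value, minus $1$;*
2. *after every history, $\frac1n\sum_i\frac{u_i}{Y_i+1}\le\frac8\eta\ln(6\kappa^2HT)$, where $Y_i$ and $u_i$ are agent $i$'s posterior expected future rewards under the modified learner and under any one alternative continuation.*

The proofs for this section are in Appendix D.

## 6 Discussion and Future Work

**Scope.** Theorem 1 uses two features of our definition of a rule. The prescribed values are unique, and every policy that delivers them counts as fair. Non-exclusion also treats zero reward as a meaningful baseline. Corollary 7 is an existence result, since it plans over the tree of all histories.

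**Conclusion.** Fairness is compatible with Bellman's principle when votes are divided among contingencies, and this compatibility identifies Nash welfare. When every stakeholder keeps her vote, the unavoidable loss is logarithmic in the precision. It would be interesting to classify the rules that satisfy Axioms 1 and 3 alone, to find the optimal constant in Theorem 2, and to determine the optimal dependence on $S$ and $H$ in Theorem 5.

# Appendix

## A Proof of Theorem 1

### A.1 The Nash Rule Satisfies the Axioms

Axiom 1 is immediate. By convexity, some point of $U(\mathcal M)$ is positive on all of $I$. The maximizer is therefore positive on $I$, which is Axiom 2.

For Axiom 3, let $\pi$ be fair, and write $v=V^\pi=\bar r+\sum_kp_kv^k$, where $\bar r$ is the expected first-step reward. Put $\lambda_i=b_i/v_i$ for $i\in I$ and $\lambda_i=0$ otherwise. By (1), $\pi$ maximizes $\lambda\cdot V^\pi$. Hence each $v^k$ maximizes $\lambda\cdot u$ over $U(s^k)$.

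Define $b_i^k$ by (2) for $i\in I$, and put $b_i^k=p_kb_i$ otherwise. For $i\in I$ we have $\sum_kb_i^k=b_i(1-\bar r_i/v_i)$, so the second requirement of the axiom holds.

The agents who enter the Nash objective in branch $k$ are $I_k=\{i\in I:v_i^k>0\}$. For every $u\in U(s^k)$,

$$\sum_{i\in I_k}b_i^k\frac{u_i}{v_i^k}\le p_k\,\lambda\cdot u\le p_k\,\lambda\cdot v^k=\sum_{i\in I_k}b_i^k .$$

By (1), the continuation is fair for $b^k$.

### A.2 Uniqueness

Let $f$ satisfy the three axioms. By Axiom 1, we may always delete agents of zero mass.

Every polytope $U\subset\mathbb R_+^n$ is the feasible set of a *one-step problem*, which has one action for each vertex and pays that vertex as its reward vector. If rewards must lie in $[0,1]$, each payment can be spread evenly over a deterministic chain without affecting the argument.

The first lemma adapts an argument of Hammond [Ham88].

**Lemma 1.** *Let $b>0$. If $U(\mathcal M_1)\subseteq U(\mathcal M_2)$ and $f(\mathcal M_2,b)\in U(\mathcal M_1)$, then $f(\mathcal M_1,b)=f(\mathcal M_2,b)$.*

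*Proof.* Let $\mathcal M$ begin with two actions of zero reward, leading to $\mathcal M_1$ and $\mathcal M_2$. Then $v=f(\mathcal M,b)$ lies in $U(\mathcal M)=U(\mathcal M_2)$. The policy that enters $\mathcal M_2$ and attains $v$ there is fair and has a single branch. Axiom 3 sends all of $b$ to that branch, so $f(\mathcal M_2,b)=v$. By hypothesis $v\in U(\mathcal M_1)$, and the same argument gives $f(\mathcal M_1,b)=v$. ∎

In particular, $f$ depends on a problem only through its feasible set, and we write $f(U,b)$. For positive vectors $\lambda$ and $b$, define

$$\Delta(\lambda)=\{u\ge0:\lambda\cdot u\le1\},\qquad x_i(\lambda,b)=\lambda_i\,f_i(\Delta(\lambda),b).$$

We call $x_i$ the *share* of agent $i$. It is the probability that she wins a prize worth $1/\lambda_i$. Shares are positive by Axiom 2. Below, $|x|$ denotes the sum of the coordinates of $x$, and $x_C$ is the restriction of $x$ to a set $C$ of agents.

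**Lemma 2.** *Let $p_1,p_2,t_1,t_2>0$ satisfy $p_1+p_2=p_1t_1+p_2t_2=1$. Suppose that*

$$x(\lambda,b)=p_1t_1z^1+p_2t_2z^2,\qquad z^k\ge0,\quad|z^k|\le1.$$

*Then $b=b^1+b^2$ for some $b^1,b^2\ge0$ such that, whenever $C_k=\operatorname{supp}b^k$ is nonempty,*

$$z^k_{C_k}=x\big(\lambda_{C_k}/t_k,\ b^k_{C_k}\big).$$

*In particular, $C_k\subseteq\operatorname{supp}z^k$.*

*Proof.* Consider a problem whose only first action has zero reward and leads, with probability $p_k$, to a problem with feasible set $\Delta(\lambda/t_k)=t_k\Delta(\lambda)$. Its feasible set is $\Delta(\lambda)$. The policy that uses shares $z^k$ in branch $k$ has value $f(\Delta(\lambda),b)$, so it is fair. Apply Axiom 3, and delete the agents of zero mass in each branch. The remaining feasible set in branch $k$ is $\Delta(\lambda_{C_k}/t_k)$. The last claim holds because shares are positive. ∎

**Step 1: Shares sum to one.** Write $x=x(\lambda,b)$ and suppose that $|x|<1$. Apply Lemma 2 with $t_1=t_2=1$, $p_1=|x|$, $z^1=x/|x|$ and $z^2=0$. Then $b^2=0$ and $b^1=b$, so $x=x/|x|$. This is a contradiction.

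It follows that in Lemma 2, a nonempty $C_k$ must equal $\operatorname{supp}z^k$.

**Step 2: Restriction to a group.** Let $C$ be a nonempty proper subset of the agents, and let $t\ge1$. Apply Lemma 2 with

$$p_1=\frac{|x_C|}{t},\qquad t_1=t,\qquad t_2=\frac{1-|x_C|}{1-p_1},$$

where $z^1$ and $z^2$ are the normalized restrictions of $x$ to $C$ and to its complement. Their supports are disjoint, so branch 1 receives exactly the mass of $C$. Therefore

$$x(\lambda_C/t,\ b_C)=x_C/|x_C|.\tag{6}$$

For $t=1$ this is Luce's choice axiom [Luc59]: deleting agents preserves the ratios among the others.

The right side of (6) does not depend on $t$, and every instance is a restriction of a larger one. Hence shares are unchanged when all coordinates of $\lambda$ are multiplied by the same positive number.

**Step 3: A product formula.** Let $D(\ell,m)$ be the ratio $f_1/f_2$ in the two-agent instance with $\lambda=(\ell,1)$ and $b=(m,1)$.

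Given any instance, append a reference agent with $\lambda_0=b_0=1$. Restricting to $\{i,0\}$ shows that $f_i/f_0=D(\lambda_i,b_i)$ in the enlarged instance. Restricting to the original agents then shows that their values are proportional to $D(\lambda_i,b_i)$. In particular, $D(1,1)=1$.

Multiplying $(\ell,1)$ by $t$ preserves the ratio of values, so $D(t\ell,m)=D(t,1)\,D(\ell,m)$. Put $g(m)=D(1,m)$ and $\psi(t)=1/D(t,1)$. These functions are positive, $g(1)=\psi(1)=1$, and

$$f_i(\Delta(\lambda),b)\ \propto\ \frac{g(b_i)}{\psi(\lambda_i)},\qquad\psi(t\ell)=\psi(t)\psi(\ell).\tag{7}$$

**Step 4: $\psi$ is a power.** Suppose that $\psi(t)<1$ for some $t>1$. Take two agents of unit mass. By (7) and Step 1, the rule chooses some $(v_1,v_2)$ with $v_1>v_2$ in $\Delta(t,1)$, and chooses $(v_2,v_1)$ in $\Delta(1,t)$.

Since $v_1+tv_2<tv_1+v_2=1$, both points lie in $\Delta(t,1)\cap\Delta(1,t)$. By Lemma 1, each of them is the rule's choice in this intersection, which is impossible. Thus $\psi$ is nondecreasing and multiplicative. It follows that $\psi(t)=t^\theta$ for some $\theta\ge0$.

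**Step 5: Pooling.** We claim that

$$\frac{g(b_1)}{\psi(\lambda_1)}=\frac{g(b_2)}{\psi(\lambda_2)}=c\quad\Longrightarrow\quad\frac{g(b_1+b_2)}{\psi(\lambda_1+\lambda_2)}=c.\tag{8}$$

Add a third agent with $\lambda_3=b_3=1$. By (7), the rule chooses a point $(cv_3,cv_3,v_3)$. By Lemma 1, it chooses the same point in $\{u\in\Delta(\lambda):u_1=u_2\}$.

In the one-step problem for this polytope, agents 1 and 2 have the same reward function. Pooling them gives the instance $\Delta(\lambda_1+\lambda_2,1)$ with masses $(b_1+b_2,1)$. By Axiom 1, the rule chooses $(cv_3,v_3)$ there. Now (7) gives (8).

**Step 6: Splitting.** Take three agents with $\lambda=b=(1,1,1)$, so that $x=(\frac13,\frac13,\frac13)$. Apply Lemma 2 with $p_1=p_2=\frac12$, $t_1=t_2=1$ and

$$z^1=(\tfrac13,\tfrac23,0),\qquad z^2=(\tfrac13,0,\tfrac23).$$

All the mass of agent 2 goes to branch 1, and all the mass of agent 3 goes to branch 2. By Step 1, $C_1=\{1,2\}$ and $C_2=\{1,3\}$. So the mass of agent 1 splits into positive parts $m+m'=1$, and (7) gives $g(m)=g(m')=\frac12$.

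Apply (8) to these two masses with $\lambda_1=\lambda_2=1$. We obtain $g(1)/\psi(2)=\frac12$. Hence $\theta=1$ and $\psi(t)=t$.

Next apply (8) to arbitrary masses $b_1,b_2>0$ with $\lambda_i=g(b_i)$. This gives $g(b_1+b_2)=g(b_1)+g(b_2)$. A positive additive function on $(0,\infty)$ is increasing and therefore linear, so $g(m)=m$. Together with Step 1, we have shown that

$$f_i(\Delta(\lambda),b)=\frac{b_i}{|b|\,\lambda_i}.\tag{9}$$

**Step 7: General problems.** We finish with the tangent argument of [Nas50]. Given $(\mathcal M,b)$, delete the agents of zero mass and pass to the one-step problem with the same feasible set. Agents outside $I$ now have identically zero rewards, so we delete them too. If no agent remains, there is nothing to prove.

Otherwise, let $U$ be the remaining feasible set, let $v$ be its Nash point, and put $\lambda_i=b_i/(|b|v_i)$. By (1), $U\subseteq\Delta(\lambda)$. By (9), $f(\Delta(\lambda),b)=v\in U$. Lemma 1 gives $f(U,b)=v$. ∎

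### A.3 Independence of the Axioms

The last three rules in Table 1, applied to the agents in $I$, all differ from the Nash rule. By Theorem 1, it suffices to verify the two axioms marked **Y** for each.

- On a convex feasible set, the leximin point is unique, is unaffected by duplicating a coordinate, and is positive on $I$.
- The rule $\sum_ib_i\ln(1+v_i)$ is anonymous. The argument of A.1 applies with $\lambda_i=b_i/(1+v_i)$ and $b_i^k=p_k\lambda_i(1+v_i^k)$. The gradient of the branch objective at $v^k$ is then $p_k\lambda$.
- The rule $-\sum_ib_i^2/v_i$ is non-excluding. The argument of A.1 applies with $\lambda_i=b_i^2/v_i^2$ and the division (2). The gradient of the branch objective on $I_k$ is then $p_k^2\lambda$.

## B Proof of Theorem 2

Vector inequalities are coordinatewise. A measure is superadditive and satisfies $\min_iv_i\le W(v)\le\max_iv_i$. It is continuous on positive vectors, so the maximum in (5) is attained.

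Fix any incumbent $\sigma$ and any nonterminal state $s$. Let $\mathbb E$ denote expectation over a trajectory $(s_h,a_h)$ that starts at $s$ and follows $\sigma$ to the end. Let $R\le\mathbf 1$ be its total reward vector, and put

$$L=\sum_hm(s_h),\qquad X=R+\sum_hm(s_h)u(s_h),\qquad\gamma=\xi/3.$$

Unrolling the backward pass gives $w(s)=\mathbb EX$. Also, $X\le(1+L)\mathbf 1$.

**Lemma 3.** *For every $u'\in U(s)$, we have $W(u')\le\beta\,W(w(s)+\xi\mathbf 1)$. If $W=\mathrm{NW}$, then also $\frac1n\sum_iu'_i/(w_i(s)+\xi)\le\beta$.*

*Proof.* Write $m=m(s)$, $u=u(s)$ and $z=w(s)+\xi\mathbf 1$. For $t>0$, the pair $\big(m+t,\frac{mu+tu'}{m+t}\big)$ is feasible in (5). Hence $W(z+tu')\le e^{\beta t}W(z)$.

The left side is at least $W(z)+tW(u')$, so letting $t\to0$ gives the first claim. For NW, take logarithms and differentiate at $t=0$. ∎

**Lemma 4.** *We have $m(s)<1$, $\Pr(L>\eta)\le\gamma$, and $\mathbb E[(1+L)\mathbb 1\{L>\eta\}]\le2\gamma$.*

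*Proof.* Compare the maximizer in (5) with $m=0$, and then use monotonicity and Jensen's inequality. With $s'$ denoting the next state,

$$W(w(s)+\xi\mathbf 1)\ \ge\ e^{\beta m(s)}W(c(s)+\xi\mathbf 1)\ \ge\ e^{\beta m(s)}\,\mathbb E\,W(w(s')+\xi\mathbf 1).$$

At terminal states $W(w+\xi\mathbf 1)=\xi$. Writing $\ell=\mathbb EL$, backward induction gives

$$e^{\beta\ell}\le\mathbb Ee^{\beta L}\le\frac{W(w(s)+\xi\mathbf 1)}{\xi}\le\frac{2+\ell}{\xi}.$$

Note that $\beta\ge1$ and $e^\beta>3/\xi$. If $\ell\ge1$, then $e^{\beta\ell}\ge\ell e^\beta>3\ell/\xi\ge(2+\ell)/\xi$, a contradiction. So $m(s)\le\ell<1$, and

$$\mathbb Ee^{\beta(L-\eta)}\le\frac3\xi\Big(\frac\xi3\Big)^2=\gamma.$$

On the event $L>\eta$, we have $1\le e^{\beta(L-\eta)}$ and $1+L\le2e^{\beta(L-\eta)}$. The other two claims follow. ∎

In particular, $m(s)$ is a valid probability.

**Each incumbent nearly delivers its value.** Let $Y^\sigma(s)$ be the expected future reward of Algorithm 1 at $s$ with incumbent $\sigma$, before the coin at $s$ is flipped. Let $Z^\sigma(s)$ be the same quantity given that $\sigma$ acts at $s$.

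We may draw the whole $\sigma$-trajectory first, and then follow it until a coin calls for a switch. Given the trajectory, the probability of no switch is $\Pi=\prod_h(1-m(s_h))\ge1-L$. Rewards are nonnegative, so Lemma 4 gives

$$Y^\sigma(s),\ Z^\sigma(s)\ \ge\ \mathbb E[\Pi R]\ \ge\ (1-\eta)\big(\mathbb ER-\gamma\mathbf 1\big).\tag{10}$$

At the initial state, this is the first claim of the theorem.

**The nominal values are nearly delivered.** Given the trajectory, the first switch occurs at step $h$ with probability at least $\Pi\,m(s_h)$. Let $Z_h\ge0$ be the expected reward from then on. Inequality (10) holds for every incumbent, including the one installed at $s_h$. Thus $Z_h\ge(1-\eta)(u(s_h)-\gamma\mathbf 1)$, and

$$
\begin{aligned}
Y^\sigma(s)&\ge\mathbb E\Big[\Pi\Big(R+\sum_hm(s_h)Z_h\Big)\Big]\\
&\ge(1-\eta)^2\,\mathbb E\big[\mathbb 1\{L\le\eta\}(X-\gamma L\mathbf 1)\big]\\
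&\ge(1-\eta)^2\big(w(s)-3\gamma\mathbf 1\big).
\end{aligned}
$$

The last line uses $\mathbb E[X\mathbb 1\{L>\eta\}]\le2\gamma\mathbf 1$, from Lemma 4. Since $3\gamma=\xi$ and $\varepsilon=2\xi$,

$$Y^\sigma(s)+\varepsilon\mathbf 1\ \ge\ (1-\eta)^2\big(w(s)+\xi\mathbf 1\big)\ \ge\ \tfrac14\big(w(s)+\xi\mathbf 1\big).$$

Lemma 3 now gives (3), and (4) for NW, with $\alpha=4\beta$. This holds for every state and every incumbent, and hence at every history that includes the past coin flips. For a fixed state, (3) and (4) are convex conditions on $Y$. They therefore also hold after averaging over unobserved coins. ∎

## C Lower Bounds

### C.1 Proof of Theorem 3

There are $n=2K$ agents, and each starts with a prize of $1$. In each step $h\le K$, the policy names an agent $a_h$, and the prizes of all other agents are halved. In step $K+1$, it names one agent, who receives her current prize. There are no other rewards.

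Let $z_h$ be the prize vector at step $h$, let $Y_h$ be the continuation value, and put $y_{h,i}=Y_{h,i}/z_{h,i}\in[0,1]$. The process $Y_h$ is a martingale, so

$$\mathbb E\sum_iy_{h,i}=\mathbb E\sum_iy_{h+1,i}-\frac12\,\mathbb E\sum_{i\ne a_h}y_{h+1,i}.$$

Since $\sum_iy_{K+1,i}=1$, summing over $h$ gives

$$\sum_iV_i^\pi=1-\frac12\sum_{h=1}^K\mathbb E\sum_{i\ne a_h}y_{h+1,i}.\tag{11}$$

From a state with prizes $z$, we can attain $z/n$ by picking an agent uniformly and naming her from then on. Let $\sigma$ do this from the start. Its value is $\mathbf 1/n$. By (11), values always sum to at most $1$, so $\sigma$ is optimal for both NW and MW.

Because $2K^2\le4^K$, our assumptions imply $n\varepsilon2^K\le\eta/K$. The hypothesis on $\pi$ then gives $\sum_iV_i^\pi\ge1-\eta-n\varepsilon\ge1-2\eta$. By (11), some history of positive probability, ending just after an agent $a$ is named, has $\sum_{i\ne a}y_i\le4\eta/K$.

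At that history, put $u=z/n$ and $\rho_i=(Y_i+\varepsilon)/u_i$. Every prize is at least $2^{-K}$, so $\rho_i\le ny_i+\eta/K$. Therefore

$$\sum_{i\ne a}\rho_i\le10\eta,\qquad\rho_a\le n+1.$$

**Minimum welfare.** At least $K$ agents have never been named, and they all hold the smallest prize. One of them has $\rho_i\le10\eta/K$. Thus $\mathrm{MW}(Y+\varepsilon\mathbf 1)\le\frac{10\eta}K\mathrm{MW}(u)$.

**Nash welfare.** We use the AM–GM inequality together with $n-1\ge K$, $\eta\ge2^{-K}$ and $(2K+1)K\le10\cdot2^K$:

$$\prod_i\rho_i\le(n+1)\Big(\frac{10\eta}K\Big)^{n-1}\le4^K\Big(\frac{10\eta}K\Big)^n=\Big(\frac{20\eta}K\Big)^n.$$

Thus $\mathrm{NW}(Y+\varepsilon\mathbf 1)\le\frac{20\eta}K\mathrm{NW}(u)$. In both cases, $\alpha\ge K/(20\eta)$. ∎

### C.2 Proof of Proposition 4

Let $k=\lfloor n/\log_2n\rfloor$. The problem has three steps.

1. Move to a uniformly random set $B$ of $k$ agents.
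2. Pay $1/2$ to each member of $B$. Draw $i\notin B$ uniformly, and move to the unordered set $B\cup\{i\}$.
3. Choose one member of the current set and pay her $1/2$.

For a Markov policy, let $q_{B,i}$ be the probability of choosing $i$ at the state $B\cup\{i\}$. Given that state, the newcomer is uniform among its $k+1$ members. So for some $B$, the average of $q_{B,i}$ over $i\notin B$ is at most $1/(k+1)$.

From this state $B$, always paying the newcomer attains $u_i=1/2$ for $i\in B$ and $u_i=1/(2(n-k))$ for $i\notin B$. Put $\rho_i=(Y_i+\varepsilon)/u_i$.

On $B$ we have $\rho_i\le3$. Outside $B$ we have $\rho_i\le q_{B,i}+1/n$, so these ratios average at most $2/(k+1)$. For MW this gives $\alpha\ge(k+1)/2$. For NW, the AM–GM inequality gives

$$\Big(\prod_i\rho_i\Big)^{1/n}\le3\Big(\frac2{k+1}\Big)^{1-k/n}\le\frac{6\,n^{k/n}}{k+1}\le\frac{12}{k+1}.$$

In both cases, $\alpha\ge(k+1)/12\ge n/(12\log_2n)$. ∎

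## D Learning

### D.1 Proof of Theorem 5

Let $N_t(s,a)$ count the transitions observed from $(s,a)$ before episode $t$, and put $\Lambda=S+\ln(SAHT^2)$. Call a next-state distribution *plausible* if it is within total variation distance $\sqrt{\Lambda/(2N_t(s,a))}$ of the empirical one. If $N_t(s,a)=0$, every distribution is plausible. The plausible set is a polytope, and using its vertices makes the extended MDP finite.

Apply Hoeffding's inequality with a union bound over subsets of states, pairs $(s,a)$, and sample sizes up to $HT$. With probability at least $1-1/T$, the true $P$ is plausible in every episode. The complementary event contributes at most $1$ to the expected count.

Any two plausible distributions are within total variation distance

$$d_t(s,a)=\min\Big\{1,\sqrt{2\Lambda/N_t(s,a)}\Big\}.$$

Let $\mathcal F_h$ be everything observed up to the arrival at step $h$ of episode $t$, including past coins. Under the true dynamics, define

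$$D_h=\mathbb E\Big[\sum_{h\le j<H}d_t(s_j,a_j)\ \Big|\ \mathcal F_h\Big],\qquad Q_t=\sum_{j<H}d_t(s_j,a_j)^2.$$

Suppose that $P$ is plausible in episode $t$. Then each true set $U(s)$ is contained in its extended counterpart. Let $\widetilde Y_h$ and $Y_h$ be the continuation values of the current state and incumbent in the extended and true MDPs. Values lie in $[0,1]^n$, so subtracting their one-step recursions and unrolling gives $\widetilde Y_h\le Y_h+D_h\mathbf 1$.

Appendix B proves its guarantees for every state and incumbent, so they apply to $\widetilde Y_h$. Hence the episode is good whenever $\max_hD_h\le\varepsilon$.

By Jensen's inequality and Cauchy–Schwarz, $D_h^2\le H\,\mathbb E[Q_t\mid\mathcal F_h]$. Doob's maximal inequality then gives

$$\Pr\big(\max_hD_h>\varepsilon\big)\le H\,\mathbb EQ_t/\varepsilon^2.$$

It remains to bound $\sum_tQ_t$. Fix $(s,a)$. At most $2H$ visits occur in episodes with $N_t(s,a)<H$. In any other episode, the $j$-th visit overall satisfies $j\le2N_t(s,a)$, so it contributes at most $4\Lambda/j$. Therefore

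$$\sum_tQ_t\le SA\big(2H+4\Lambda(1+\ln(HT))\big).$$

Summing the probability bound over $t$ completes the proof. ∎

### D.2 Proof of Proposition 6

Draw $\theta$ uniformly from $\{1,\dots,n\}$. Action $i$ leads, with probability $p_i$, to a state that pays $1$ to agent $i$ alone. Otherwise nobody is paid. Here $p_\theta=1$, and $p_i=1/n$ for $i\ne\theta$. A distribution $x$ over actions gives agent $i$ the value $x_ip_i$.

NW is uniquely maximized by the uniform $x$. This gives each agent prior expected value $\frac1n\big(\frac1n+\frac{n-1}{n^2}\big)\le2/n^2$.

MW is uniquely maximized by $x_i\propto1/p_i$. This gives each agent $1/(1+n(n-1))\le2/n^2$.

By continuity and compactness, $o(T)$ regret forces the learner into any fixed neighborhood of the maximizer in all but $o(T)$ episodes in expectation. This proves the first claim. The same argument applies to the product form of NW used in [MG22].

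For the second claim, play each action until it first fails, and then move to the next. This settles on $\theta$ after $O(n)$ episodes in expectation. Each agent equals $\theta$ with probability $1/n$. ∎

### D.3 Proof of Corollary 7

Form the problem whose states are the histories of the whole interaction and whose transitions are the posterior predictive distributions under $\mu$. Every learner is equivalent to a Markov policy in this problem.

For a history $g$, let

$$\ell_i(g)=\mathbb E_\mu\big[\mu_i(\theta)/\mu(\theta)\mid g\big]\in[1/\kappa,\kappa],$$

where $\theta$ is the unknown MDP. Give agent $i$ the reward $r_i(s,a)\,\ell_i(g)/(\kappa HT)$ at $g$. Total rewards are then at most $1$.

By Bayes' rule, for any continuation and any extension $g'$ of $g$,

$$\Pr_\mu(g'\mid g)\,\ell_i(g')=\ell_i(g)\,\Pr_{\mu_i}(g'\mid g).$$

So agent $i$'s continuation value in the new problem equals her own posterior expected future reward multiplied by $\ell_i(g)/(\kappa HT)$.

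Apply Theorem 2 with $W=\mathrm{NW}$ and $\varepsilon=1/(\kappa^2HT)$. In agent $i$'s original units, the slack at $g$ is $\varepsilon\kappa HT/\ell_i(g)\le1$. The first claim of Theorem 2 and inequality (4) give the two claims of the corollary. ∎
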